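# Limits of determining the number of clusters by data augmentation in univariate normal mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract:** The data augmentation estimator (DAE) of Luo (2022) adds a small artificial cluster to the data and detects overfitting from the instability that follows. Its theory fixes the largest working number of clusters $K_M$. We study how fast $K_M$ can grow for univariate normal mixtures with an unknown common variance, fitted by maximum likelihood. Suppose the cluster added for the $L$-component fit has a fixed limiting location, different from the true means, and about $n\rho/L$ observations, where $n^{-1/2+c}\le\rho\le1/\log n$. If it is generated with the true variance, DAE is consistent for any $K_M$ above the true order and below $(1-\epsilon)\log(n\rho^2)/\{2\log\log(1/\rho)\}$. For $L$ between $(1+\epsilon)\log n/\{2\log\log(1/\rho)\}$ and $\sqrt n$, the instability vanishes under every true mixture. If $K_M$ lies in this range and the data have one cluster, DAE diverges. The two bounds agree to first order when $\rho=n^{-o(1)}$, and both have order $\log n/\log\log n$ for the recommended sizes. By contrast, adding a single remote observation makes DAE consistent for every $K_M$ above the true order and below $n$.

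**Keywords and phrases:** Data augmentation, Gauss quadrature, instability of clustering, order determination, overfitted mixture.

## 1. Introduction

Most methods for determining the number of clusters $K$ fit a mixture model with $L=1,\ldots,K_M$ components and compare the fits. Since $K$ is unknown, a cautious user takes $K_M$ large. It is therefore important to know whether a generous upper bound can do harm.

The consistency of penalized likelihood [9] and of the Group-Sort-Fuse procedure [14] was established for a fixed upper bound. For location mixtures with a known kernel, suitably penalized likelihood needs no upper bound [2], and minimax rates for the order have recently been found in the normal case [1].

Luo [12] introduced a different principle. A small cluster is generated and merged with the data. A fit with $K$ components ignores it, while a fit with more components spends one of them on it. The resulting jump in instability defines the data augmentation estimator (DAE). The consistency theorem in [12] treats $K_M$ as fixed. Section 5 of that paper argues that the choice of $K_M\ge K$ should not matter, because a heavily overfitted model should remain unstable. Its simulations support this, except in the two models with $K=1$. In the first of these, with $n=400$, the success rate falls from 80% to 32% as $K_M$ grows from 6 to 14 [12, Table 4].

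In this paper we show that heavy overfitting destroys the instability, and we locate the point at which it does so. We use the working model that [12] implements for continuous data, a normal mixture with an unknown common variance, in one dimension. Let the new cluster have about $n\rho/L$ observations, with $n^{-1/2+c}\le\rho\le1/\log n$, and a limiting location that is not a true mean. Put

$$
L_n^-=\frac{\log(n\rho^2)}{2\log\log(1/\rho)},\qquad L_n^+=\frac{\log n}{2\log\log(1/\rho)}. \tag{1}
$$

Theorem 1 extends the consistency of DAE to $K<K_M\le(1-\epsilon)L_n^-$, when the new cluster has the true variance or a root-$n$ estimate of it. Theorem 3, the main result, shows that the instability tends to zero for $(1+\epsilon)L_n^+\le L\le\sqrt n$, whatever $K$ is. If $K=1$ and $K_M$ is in this range, DAE diverges. Theorem 3 also covers the implementation recommended in [12].

For the recommended choice $\rho=n^{r-1}$, $1/2<r<1$, the two bounds are asymptotically $r-1/2$ and $1/2$ times $\log n/\log\log n$. For $\rho=n^{-o(1)}$ the threshold is sharp. Theorem 4 shows that the obstruction comes from the placement of the new cluster: one observation placed $n^{1/3}$ standard deviations away gives consistency for all $K<K_M\le n-1$.

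The cause of the breakdown is that an overfitted mixture lowers its variance and represents each true cluster by a cloud of narrower components. We prove that the maximum likelihood estimator (MLE) underestimates the variance by $n^{-\{1+o_P(1)\}/(2L)}$ when $(1/2+\epsilon)\log n/\log\log n\le L=o(\log n)$. Beyond $L_n^+$, the cloud is so wide that the original fit already has a component wherever the new cluster is put.

The trade between the variance and the mixing distribution goes back to Lindsay [11]. Wu and Yang [20] used Gauss quadrature to obtain the minimax rate $n^{-1/(2L)}$ for the variance at fixed $L$, and [13] studies the corresponding approximation problem. We use these ideas. A minimax bound, however, does not force the MLE to lower its variance under a given distribution. For that we need the leading constant of a nonparametric likelihood ratio with unrestricted means. Earlier work on the nonparametric likelihood, with a known variance, gives orders of divergence [8], a criterion for tightness [21], and bounds on the number of fitted atoms [4, 15]. The limit theory in [10] concerns fixed $L$ under strong identifiability, which fails here. That a sufficiently remote point attracts a component of its own is known from Hennig's work on breakdown points [5]. Theorem 4 finds a distance at which this happens for every $L>K$ but not for $L=K$.

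Section 2 sets up the problem, and Section 3 proves consistency. Section 4 studies the variance of the overfitted MLE, from which Section 5 derives the breakdown. Section 6 treats the remote observation, and Section 7 lists what remains open.

## 2. A formulation of fitting and augmentation

Let $\gamma_v$ denote both $N(0,v)$ and its density, let $\varphi=\gamma_1$, and let $f_{G,v}=G*\gamma_v$. The observations $X_1,\ldots,X_n$ are independent, with a fixed density that has $K$ distinct components. All procedures below are equivariant under changes of location and scale, so we take

$$
f_0=f_{G_0,1},\qquad G_0=\sum_{k=1}^K\pi_{k,0}\,\delta_{\mu_{k,0}},\qquad \mu_{1,0}=0 .
$$

Let $\mathcal H_L$ consist of all $f_{G,v}$ such that $v>0$ and $G$ has at most $L$ atoms. Put $\ell(f)=\sum_i\log\{f(X_i)/f_0(X_i)\}$. For $L\le n-1$, let $\widehat f_L=f_{\widehat G_L,\widehat v_L}$ be any global maximizer of $\ell$ over $\mathcal H_L$, and let $\ell_L=\ell(\widehat f_L)$. For $L\ge n$ the likelihood is unbounded.

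For $L\le\sqrt n$, let $m_L$ be the integer nearest to $n\rho/L$, and let $\pi_{A,L}=m_L/n$. Given the data, the new cluster consists of $m_L$ independent draws from $N(\widehat\mu_A,v_{A,L})$. Until Section 6 we assume the following.

(A1) $n^{-1/2+c_0}\le\rho=\rho_n\le1/\log n$ for some $c_0>0$.

(A2) The statistic $\widehat\mu_A$ converges in probability to a constant $\mu_{A,0}$, and $\tau_0=\min_k|\mu_{A,0}-\mu_{k,0}|>0$.

We consider two choices of variance for the new cluster.

(V1) $v_{A,L}=v_A$ for all $L$, where $v_A=1+O_P(n^{-1/2})$ is a constant or a statistic.

(V2) $v_{A,L}=\widehat v_L$.

The theory in [12] draws the new cluster from the true family, which is covered by (V1). Its implementation uses (V2) and $\rho=n^{r-1}$, with $\widehat\mu_A$ two sample standard deviations from the sample mean. That location always satisfies (A2) when $K=1$.

Let $\widehat f_L^*$ be any MLE over $\mathcal H_L$ for the augmented data, and let $\widehat\mu^*_{L,A}$ be its atom closest to $\widehat\mu_A$. Following [12], define

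$$
\tau_L=\min\{|\mu-\widehat\mu^*_{L,A}|:\widehat G_L(\{\mu\})>\pi_{A,L}\},\qquad
\eta(L)=\frac{c_\eta\,\tau_L}{\max_{l\le K_M}\tau_l}+\frac{\ell_{K_M}-\ell_L}{\ell_{K_M}-\ell_1}, \tag{2}
$$

where $c_\eta>1$ is fixed and $0/0=0$. DAE is any minimizer $\widehat K$ of $\eta$ on $\{1,\ldots,K_M\}$.

Throughout, $\omega=\log(1/\rho)$, $M=2\sqrt{\log n}$, $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$, and $Z$ is standard normal. The positive constants $c,C$ may change between occurrences, but do not depend on $n$ or $L$. We write w.h.p. for "with probability tending to one". On $[-M,M]$,

$$
\pi_{1,0}\varphi\le f_0\le e^{CM}\varphi,\qquad |(\log f_0)'(x)+x|\le C, \tag{3}
$$

and the lower bound holds everywhere.

We use the usual consequence of identifiability and tightness:

(ID) If $f_n\in\mathcal H_K$ and $H(f_n,f_0)\to0$, then the parameters of $f_n$ converge to those of $f_0$, up to order. In particular, $\inf_{f\in\mathcal H_{K-1}}H(f,f_0)>0$ when $K\ge2$.

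Let $h_j$ be the orthonormal Hermite polynomials for $\varphi$. We need four classical facts.

- The zeros of $h_j$ lie in $[-2\sqrt j,2\sqrt j]$ [17].
- $|h_j(x)|\le e^{x^2/4}$ [6].
- $Ep(Z)^4\le9^j\{Ep(Z)^2\}^2$ for polynomials $p$ of degree at most $j$ [7].
- A distribution with finite moments on an interval shares its first $2L-1$ moments with a distribution on at most $L$ points of that interval, its Gauss rule. For $\gamma_1$, these points are the zeros of $h_L$ [17].

**Lemma 1.** *W.h.p., all $X_i$ lie in $[-M,M]$, and each original or augmented fit $f_{G,v}$ has its atoms in the convex hull of its data, hence in $[-CM,CM]$, and satisfies*

$$
v\ge n^{-8},\qquad v+\int\theta^2\,dG\le C. \tag{4}
$$

*Moreover, $\max_{L\le\sqrt n}(|\widehat\mu^*_{L,A}|+\tau_L)\le C$ w.h.p.*

*Proof.* Let $Y_1,\ldots,Y_{n'}$ be the data, where $n'\le2n$. Let $(\pi_l,\mu_l)$ be the fitted weights and atoms, and put $w_{il}=\pi_l\gamma_v(Y_i-\mu_l)/f_{G,v}(Y_i)$. The likelihood equations are

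$$
n'\pi_l=\sum_iw_{il},\qquad n'\pi_l\mu_l=\sum_iw_{il}Y_i,\qquad n'v=\sum_{i,l}w_{il}(Y_i-\mu_l)^2. \tag{5}
$$

Thus the atoms lie in the convex hull, and $v+\int\theta^2dG$ is the mean square of the data. This is bounded w.h.p. for the original data, so $v_{A,L}\le C$. There are $O(n)$ generated points in all, and w.h.p. they lie in $[-CM,CM]$. They add at most $C\rho M^2\le C$ to any mean square.

W.h.p. the $X_i$ are $n^{-3}$ apart. As $L<n$, one of them is at least $n^{-3}/2$ from every atom, and (5) gives $v\ge n^{-8}$.

Finally, by (4), each fit gives mass at least $1/2$ to a fixed bounded interval. It therefore has an atom there of weight at least $1/(2L)>\pi_{A,L}$, which proves the last claim. □

The next lemma is a standard likelihood inequality in the style of [19].

**Lemma 2.** *The following hold w.h.p.*

*(i) For all $L\le n$ and all $f\in\mathcal H_L$ with atoms in $[-n,n]$ and variance in $[n^{-8},n]$,*
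$$\ell(f)\le CL\log n-nH^2(f,f_0)/2.$$
*In particular, $H^2(\widehat f_L,f_0)\le CL\log n/n$ for $K\le L<n$.*

*(ii) Let $G^*_{0,L}=(nG_0+m_L\delta_{\widehat\mu_A})/(n+m_L)$. For all $K<L\le\sqrt n$ with $|v_{A,L}-1|\le1/2$,*
$$H(\widehat f^*_L,G^*_{0,L}*\gamma_1)\le C(L\log n/n)^{1/2}+C\rho|v_{A,L}-1|.$$
*If $|v_{A,K}-1|\le1/2$, then also $H(\widehat f_K^*,f_0)\le C\rho$.*

*Proof.* Round the atoms and the variance to a grid of mesh $n^{-C}$. Round the weights upwards to this grid and renormalize. This gives at most $n^{CL}$ densities $\tilde f$, such that each $f$ in (i) satisfies $f\le(1+1/n)\tilde f$ on $[-n,n]$ and $H^2(f,\tilde f)\le1/n$ for one of them.

Let $Y_1,\ldots,Y_{n'}$ be independent with average density $p$, and let $g$ be a density. The inequality of arithmetic and geometric means gives

$$
E\prod_i(\tilde f/p)^{1/2}(Y_i)\le e^{-n'H^2(\tilde f,p)/2},\qquad E\prod_i(p/g)(Y_i)\le e^{n'\chi^2(p,g)},
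$$

where $\chi^2(p,g)=\int(p-g)^2/g$. Apply Markov's inequality and a union bound. For $n\le n'\le 2n$ and data in $[-n,n]$, we obtain

$$
\sum_i\log\frac fp(Y_i)\le CL\log n-\frac n2H^2(f,p),\qquad \sum_i\log\frac pg(Y_i)\le n'\chi^2(p,g)+C\log n \tag{6}
$$

for all $f$ as in (i). The failure probability can be made any fixed negative power of $n$. This proves (i).

For (ii), write the new points as $\widehat\mu_A+v_{A,L}^{1/2}Z_j$. Apply (6) with $(\widehat\mu_A,v_{A,L})$ replaced by each point of a grid of polynomially small mesh in $[\mu_{A,0}-1,\mu_{A,0}+1]\times[1/2,3/2]$. Take $g=G^*_{0,L}*\gamma_1$ if $L>K$, and $g=f_0$ if $L=K$.

When all $|X_i|,|Z_j|\le M$, the terms in (6) have polynomially bounded Lipschitz constants in these two parameters. Hence (6) holds at their actual values too. The two choices of $g$ give $\chi^2(p,g)\le C\rho^2(v_{A,L}-1)^2$ and $\chi^2(p,g)\le C\rho^2$, respectively. Since $g\in\mathcal H_L$, the two left sides of (6) have a nonnegative sum at $f=\widehat f_L^*$. The claim follows from $H^2\le\chi^2$ and the triangle inequality. □

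We now pass from densities to moments. For a polynomial $q(\theta)=\sum_jq_j\theta^j$ and a real $t$, put

$$
N(q)=\sum_j|q_j|\sqrt{j!},\qquad \mathcal E_tq(y)=Eq(y+\sqrt t\,Z),
$$

where $\sqrt t$ is imaginary if $t<0$. Then $\mathcal E_s\mathcal E_t=\mathcal E_{s+t}$.

**Lemma 3.** *Let $d_n=o(\log n)$. Let $G,G^\circ$ be distributions on $[-CM,CM]$, let $0<v=1-t\le C$, and write $H=H(f_{G,v},f_{G^\circ,1})$.*

*(i) Uniformly over polynomials $q$ of degree at most $d_n$,*
$$\Big|\int q\,dG-\int\mathcal E_tq\,dG^\circ\Big|\le n^{o(1)}N(q)H.$$

*(ii) If $G^\circ=G_0$, $t\ge0$ and $H\le n^{-1/3}$, then for large $n$ and all $j\le d_n$,*
$$\Big|\int\theta^j\,d(G-G_0*\gamma_t)\Big|\le3e^{C\sqrt j+jt/2}\sqrt{j!}\,H.$$

*Proof.* The polynomial $Q_j(x)=E(x+i\sqrt vZ)^j$ has mean $\int\theta^jdG$ under $f_{G,v}$, and mean $\int\mathcal E_t\theta^j\,dG^\circ$ under $f_{G^\circ,1}$. Under either density, its $L^4$ norm is at most $(C\log n)^{j/2}$. This is at most $n^{o(1)}\sqrt{j!}$ because $j=o(\log n)$. Part (i) now follows from

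$$
\Big|\int Q(f-g)\Big|\le H(f,g)\{\|Q\|_{L^2(f)}+\|Q\|_{L^2(g)}\}. \tag{7}
$$

For (ii), use the identity

$$
\sum_jQ_j(\mu+Z)z^j/j!=e^{\mu z+tz^2/2}\sum_ih_i(Z)z^i/\sqrt{i!}.
$$

If $c_l$ are the Taylor coefficients of the exponential factor, it gives

$$
\|Q_j(\mu+Z)\|_2/\sqrt{j!}\le\sum_l|c_l|j^{l/2}\le e^{|\mu|\sqrt j+jt/2}.
$$

This bounds $\|Q_j\|_{L^2(f_0)}$. By (7) applied to $Q_j^2$, the second moments of $Q_j$ under $f_{G,v}$ and $f_0$ differ by $o(j!)$. Apply (7) to $Q_j$ once more. □

## 3. Instability under moderate overfitting

A fit with few components cannot move far from the true variance. The next lemma quantifies this.

**Lemma 4.** *Let $G$ have at most $D$ atoms, let $G^\circ$ be $G_0$ or $G^*_{0,L}$ with $|\widehat\mu_A|\le C$, and let $-C\le t<1$. Suppose that*

$$
\Big|\int q\,dG-\int\mathcal E_tq\,dG^\circ\Big|\le e_nN(q) \tag{8}
$$

*whenever $\deg q\le2D+2K+2$. If $t<0$, then $|t|^{K+1}\le Ce_n$. If $t>0$, then for a constant $r_0\in(0,1]$ depending only on $G_0$,*

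$$
t^D\le C^De_n,\qquad \min(Dt,r_0^2)^{D/K}\le(CD)^De_n. \tag{9}
$$

*Proof.* Suppose $t<0$. Let $P$ be the monic polynomial whose roots are the atoms of $G^\circ$, and let $k\le K+1$ be its degree. Then $q=\mathcal E_{-t}(P^2)$ is at least $k!|t|^k$ everywhere, while $\int\mathcal E_tq\,dG^\circ=0$ and $N(q)\le C$. This gives the first claim.

Suppose $t>0$. Let $P$ be monic, with $D$ real roots $z_l$ that include the atoms of $G$. Since $G^\circ\ge G_0/2$,

$$
\int P^2\,d(G_0*\gamma_t)\le2e_nN(P^2). \tag{10}
$$

Write $P(\theta)=\sum_{j\le D}b_jh_j(\theta/\sqrt t)$. The left side of (10) is at least $\pi_{1,0}|b|^2$. The explicit coefficients of $h_j$ give $N(h_j)\le e^{j/2}$, and $(i+j)!\le2^{i+j}i!j!$ gives $N(P^2)\le2^DN(P)^2$. Hence $N(P^2)\le C^Dt^{-D}|b|^2$, which proves the first part of (9).

For the second part, choose $r_0$ so that the intervals $[\mu_{k,0}-2r_0,\mu_{k,0}+2r_0]$ are disjoint. One of them, with index $k$, contains $j\le D/K$ roots. Put $s=\min(Dt,r_0^2)$. On $|\theta-\mu_{k,0}|\le\sqrt s$, we have three bounds:

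- every other root satisfies $|\theta-z_l|\ge c(1+|z_l|)$;
- the monic factor formed by the $j$ roots has mean square at least $(s/4)^j$, by the extremal property of Legendre polynomials;
- the density of $N(\mu_{k,0},t)$ is at least $e^{-D/2}/\sqrt{2\pi t}$.

As $s/t\ge c$, the left side of (10) is at least $c^Ds^{D/K}\prod_l(1+|z_l|)^2$. On the other hand, $N(P^2)\le(2D)^D\prod_l(1+|z_l|)^2$. □

**Theorem 1.** *Assume (A1) and (A2), and fix $\epsilon\in(0,1)$. Suppose either that (V1) holds and $K<K_M\le(1-\epsilon)L_n^-$, or that (V2) holds and $K_M>K$ is fixed. Then*

$$
\tau_K=o_P(1),\qquad\max_{K<L\le K_M}|\tau_L-\tau_0|=o_P(1),\qquad P(\widehat K=K)\to1 .
$$

*Proof.* We work on the events in Lemmas 1 and 2, so all bounds are uniform in $L$. Let $f_{G,1-t}$ be an original fit with $K\le L\le K_M$, or an augmented fit with $K<L\le K_M$. Let $G^\circ$ be $G_0$ or $G^*_{0,L}$ accordingly.

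Put $a=\rho/(4\log n)$. This is a lower bound for $m_L/(n+m_L)$, and $a\ge e^{-2\omega}/4$. We first find a positive integer $d=o(\log n)$ such that (8) holds up to degree $2Kd+2$ and

$$
C^d\{(d|t|)^d+d^{Kd}e_n\}=o(a)\quad\text{for every constant }C. \tag{11}
$$

Under (V2), Lemmas 2–4 with $D=K_M$ give $|\widehat v_L-1|\le n^{-c}$. Then Lemma 2(ii) and (A1) give (8) with $e_n\le\rho n^{-c}$ for both kinds of fit. Thus $|t|\le n^{-c}$ for both, and a large constant $d$ satisfies (11).

Under (V1), (8) holds with $e_n=n^{-1/2+o(1)}$ up to any degree that is $o(\log n)$. Take $D=\lfloor(1-\epsilon)L_n^-\rfloor$. If $t<0$, then $|t|\le n^{-c}$, which suffices for either choice of $d$ below. By passing to subsequences, assume that $\omega/\log n\to\beta\in[0,1/2)$.

If $\beta=0$, the first part of (9) gives $t\le\omega^{-1-\epsilon}$ for large $n$. Take $d=\lceil4\omega/(\epsilon\log\omega)\rceil$. Then $(Cd|t|)^d\le e^{-3\omega}$ and $C^dd^{Kd}=n^{o(1)}$, so (11) holds.

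If $\beta>0$, then $D^D=n^{(1-\epsilon)(1/2-\beta)+o(1)}$, so $(CD)^De_n\le an^{-c}$. Since $r_0^{2D/K}=n^{-o(1)}$, the second part of (9) gives $(Dt)^{D/K}\le an^{-c}$ when $t>0$. Now $d=\lceil D/K\rceil$ satisfies (11).

Note that (11) implies $d|t|\to0$. Fix a small $\xi\in(0,\tau_0/2)$, and put

$$
R(\theta)=\prod_{k=1}^K(\theta-\mu_{k,0})^{2d},\qquad q(\theta)=\{\xi^2-(\theta-\widehat\mu_A)^2\}R(\theta).
$$

Both polynomials have $N(\cdot)\le C^dd^{Kd}$. Their Taylor coefficients at $\mu_{k,0}$ are bounded by $C^d$ and vanish below order $2d$. Hence

$$
|\mathcal E_tR(\mu_{k,0})|+|\mathcal E_tq(\mu_{k,0})|\le(Cd|t|)^d. \tag{12}
$$

Consider the original fit. Outside the $\xi$-neighborhoods of the true means, $R\ge\xi^{2Kd}$. By (8), (11) and (12), the mass of $\widehat G_L$ there is less than $a$. Also, (8) and $t\to0$ imply that each fixed moment of $\widehat G_L$ converges to that of $G_0$. Thus each neighborhood has mass at least $\pi_{k,0}/2$, and contains an atom of weight at least $\pi_{k,0}/(2L)>\pi_{A,L}$. The atoms counted in (2) therefore lie in these neighborhoods and meet all of them.

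Consider the augmented fit. Let $j=2Kd+2$ and write $q(\widehat\mu_A+y)=q(\widehat\mu_A)\prod_{l\le j}(1+u_ly)$, where $|u_l|\le1/\xi$. The Grace–Walsh–Szegő theorem [16] says that a symmetric multi-affine polynomial, evaluated at points of a closed disc, takes the same value with all its arguments equal to some point $u$ of that disc. With $x_l$ the zeros of $h_j$, this gives

$$
\frac{\mathcal E_tq(\widehat\mu_A)}{q(\widehat\mu_A)}=E(1+u\sqrt tZ)^j=\prod_{l\le j}(1+ix_lu\sqrt t),\qquad |u|\le1/\xi .
$$

Since $j|t|\to0$, the modulus is at least $2^{-j}$. The same holds for all values between $0$ and $t$, so the ratio, being real and continuous, is positive. Thus $\mathcal E_tq(\widehat\mu_A)\ge c^d$. Now (8), (11) and (12) give $\int q\,dG>0$. As $q\le0$ outside the $\xi$-neighborhood of $\widehat\mu_A$, the augmented fit has an atom in that neighborhood.

Since $\xi$ is arbitrary, $\tau_L\to\tau_0$ uniformly for $K<L\le K_M$. Lemma 2 and (ID) give $\tau_K\to0$.

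If $K=1$, then $\eta(1)\le1+o_P(1)$, while $\min_{L>1}\eta(L)\ge c_\eta-o_P(1)$. If $K>1$, then w.h.p. $\ell_1\ge-Cn$, and Lemma 2 and (ID) give

$$
\ell_{K-1}\le-cn,\qquad 0\le\ell_K\le\ell_{K_M}=o(n).
$$

Thus $\eta(K)=o_P(1)$. The second term of $\eta$ is bounded away from zero for $L<K$. By Lemma 1, so is the first term for $L>K$. □

## 4. The variance under heavy overfitting

We now show that the MLE attains the first bound in (9), up to the leading term of the exponent. We do so by comparing the likelihood available at a given variance with the likelihood available from $L$ components.

For a set $E$, put

$$
\Lambda_E(g)=\sum_{X_i\in E}\log\{1+g(X_i)\}-n\int_Egf_0,
$$

so that $\ell(f)=\Lambda_{\mathbb R}(f/f_0-1)$. A quadratic expansion fails near the extreme observations, so we separate them from the rest. Given $\sqrt{\log n}\le\lambda=o(\log n)$ and a constant $C_0\ge1$, define $I=[-A,A]$ by $n\varphi(A)=e^{C_0\lambda}$. Then $A\sim\sqrt{2\log n}$ and $nP(X_1\notin I)\le e^{O(\lambda)}=n^{o(1)}$. For $g\in C^1(I)$, write

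$$
\nu_n(g)=\sum_{X_i\in I}g(X_i)-n\int_Igf_0,\qquad\|g\|^2=\int_Ig^2f_0,\qquad\|g\|_*=\sup_I\sqrt\varphi\,(|g|+|g'|).
$$

**Lemma 5.** *W.h.p., $n^{-1/2}|\nu_n(g)|+\|g\|\le e^{CM}\|g\|_*$ for all $g$. Given $C_1$, if $C_0$ is large enough, then w.h.p., uniformly over $\|g\|_*\le e^{C_1\lambda}/\sqrt n$,*

$$
\sup_I|g|\le e^{-\lambda},\qquad\Lambda_I(g)=\nu_n(g)-n\|g\|^2/2+o(1).
$$

*Proof.* The bound on $\|g\|$ follows from (3). For $0\le x\le A$, let $U(x)=\#\{i:X_i>x\}-nP(X_1>x)$. Then $EU(x)^2\le ne^{CM}\varphi(x)$. By Markov's inequality, w.h.p.,

$$
|U(0)|+\frac{|U(A)|}{\sqrt{\varphi(A)}}+\int_0^A\frac{|U|}{\sqrt\varphi}\le e^{CM}\sqrt n .
$$

Integration by parts, and the same argument on $[-A,0]$, bound $\nu_n(g)$.

For the second claim, $\sup_I|g|\le e^{(C_1-C_0/2)\lambda}$. Put $r=\log(1+g)-g$. Then $\|r\|_*\le C\|g\|_*\sup_I|g|$ and $|r+g^2/2|\le|g|^3$. The error in the expansion is $\nu_n(r)+n\int_I(r+g^2/2)f_0$, whose modulus is at most $e^{CM+(3C_1-C_0/2)\lambda}$. As $M\le2\lambda$, this tends to zero for large $C_0$. □

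Two more facts will be used. First, let $1/2\le v\le1$. If a signed measure has moments $\Delta_j$, its convolution with $\gamma_v$ is

$$
\sum_{j\ge0}\frac{\Delta_j}{\sqrt{v^jj!}}\,\psi_j,\qquad\text{where }\ \psi_j(x)=h_j(x/\sqrt v)\gamma_v(x),\quad|\psi_j|+|\psi_j'|\le C\sqrt{(j+1)\varphi}. \tag{13}
$$

This follows from the Hermite generating function. In our applications, bounds on absolute moments justify the termwise integration.

Second, let $\zeta=n^{-1/2}\sum_iY_i$, where the $Y_i\in\mathbb R^k$ are independent, identically distributed and centered, with covariance $\Sigma\preceq I_k$. Expanding the square gives

$$
E|\zeta|^2=\operatorname{tr}\Sigma,\qquad\operatorname{var}|\zeta|^2\le2k+E|Y_1|^4/n. \tag{14}
$$

**Proposition 1.** *Let $t=t_n\to0$ with $t\ge1/\log n$. With $G$ ranging over all distributions on $\mathbb R$,*

$$
\sup_{G,\ v\ge1-t}\ell(f_{G,v})\le\{1+o_P(1)\}\frac{\log n}{2\log(1/t)} .
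$$

*Proof.* Fix $\epsilon\in(0,1/2)$. Let $J$ be the smallest even integer above $(1+\epsilon)\log n/\log(1/t)$. Put $J'=\lceil(1+\epsilon)J\rceil$ and $\lambda=Jt+\sqrt{\log n}$. Then

$$
\log n/\log\log n\le J=o(\log n),\qquad\lambda\log n=o(J^2). \tag{15}
$$

We show that, on $I$, the relevant densities lie very close to a fixed linear space of dimension $J'+o(J)$, and that the rest of the line contributes $o_P(J)$.

*Step 1: reduction.* We may take $v=1-t$, by absorbing any excess variance into $G$. Projecting $G$ onto $[-M,M]$ does not decrease $\ell$.

Next we match moments as in [3]. For $x,\theta\in[-M,M]$, the kernel $\gamma_v(x-\theta)$ is at least $cn^{-16}$. By Taylor's theorem, it is within $n^{-20}$ of a polynomial in $\theta$ of degree $C\log n$. Replacing $G$ by a Gauss rule with $C\log n$ points thus changes $\ell$ by $o(1)$. We need only consider $f=f_{G,v}$ with $\ell(f)\ge0$, and then Lemma 2 gives $H(f,f_0)\le C\log n/\sqrt n$.

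Put $g=f/f_0-1$. The derivative of $\log(f/f_0)$ is at most $CM$ in modulus on $I$. If $f>16f_0$ at a point of $I$, then $f>4f_0$ on a subinterval of length $c/M$. This would give $H^2(f,f_0)\ge c\varphi(A)/M$, which is too large. Hence

$$
\|g\|\le5H(f,f_0)\le C\log n/\sqrt n. \tag{16}
$$

*Step 2: the central atoms.* Let $\Gamma=G_0*\gamma_t$. By the choice of $J$,

$$
\int\theta^Jd\Gamma\le C^J(t+1/J)^{J/2}\sqrt{J!}\le\sqrt{J!/n}.
$$

With $B=e^{C\lambda}/\sqrt n$, Lemma 3(ii) therefore gives

$$
\Big|\int\theta^jd(G-\Gamma)\Big|\le B\sqrt{j!}\quad(j\le J),\qquad\int\theta^Jd(G+\Gamma)\le B\sqrt{J!}.
$$

Let $\Delta_j$ be the moments of $G-\Gamma$ restricted to $|\theta|\le\sqrt J$. Use $|\theta|^j\le J^{(j-J)/2}\theta^J$, outside this interval if $j\le J$ and inside it if $j>J$. With an empty product equal to one, we obtain

$$
\frac{|\Delta_j|}{\sqrt{j!}}\le2B\prod_{i=J+1}^j(J/i)^{1/2},\qquad|\Delta_j|\le2BJ^{j/2},\qquad G(|\theta|>\sqrt J)\le B. \tag{17}
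$$

Write $g=g_1+g_2-g_3$. Here $f_0g_1$ is the convolution of $\gamma_v$ with the restricted signed measure. The functions $f_0g_2$ and $f_0g_3$ are the convolutions of $\gamma_v$ with $G$ and $\Gamma$, restricted to $|\theta|>\sqrt J$. We have $\Gamma(|\theta|>\sqrt J)\le e^{-J/(4t)}$ and $J/(t\log n)\to\infty$. So $g_3$ and $g_3'$ are smaller than every power of $n$ on $[-M,M]$.

For $j>J'$, the product in (17) is at most $Ce^{-cj}$. Also, $v^{-j/2}\le e^{jt}$ and $\lambda=o(J)$. By (3) and (13), $\|g_1\|_*\le e^{C\lambda}/\sqrt n$, and $g_1$ is within $e^{-cJ}/\sqrt n$, in this norm, of the span of $\{\psi_j/f_0:j\le J'\}$.

We also need a pointwise bound. By Cauchy's estimate on $|\theta|=2\sqrt J$, the coefficient of $\theta^j$ in $\gamma_v(x-\theta)/\gamma_v(x)$ has modulus at most $(2\sqrt J)^{-j}e^{4|x|\sqrt J+4J}$. Since $\gamma_v\le Cf_0$, the second bound in (17) gives

$$
\sup_{[-M,M]}|g_1|\le n^{-1/2+o(1)}. \tag{18}
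$$

*Step 3: the outer atoms.* Suppose $g_2\ne0$, and let $w=f_0g_2/\sqrt\varphi$. By (16) and Step 2, $\int_Iw^2\le e^{C\lambda}/n$. The function $w$ is a positive mixture of Gaussian functions. Hence it is entire, and

$$
|(\log w)'(x)|\le CM\quad(|x|\le2M),\qquad|w(x+iy)|\le w(x)e^{y^2}.
$$

The first inequality gives $\sup_Iw\le e^{C\lambda}/\sqrt n$.

Consider the ellipse with foci $\pm A$ and minor semi-axis $\sqrt\lambda$. Its major semi-axis is at most $A+\lambda/(2A)$, so $|w|\le e^{C\lambda}/\sqrt n$ inside it. By Bernstein's bound [18, Theorem 8.1], the $j$th Chebyshev coefficient of $w$ on $I$ has modulus at most

$$
2e^{C\lambda}n^{-1/2}(1+\sqrt\lambda/A)^{-j}.
$$

The $j$th Chebyshev polynomial on $I$ has derivative at most $j^2/A$ in modulus. So, for any prescribed $C_2$, there is a polynomial $p$ of degree $O(A\sqrt\lambda)$ with $\|g_2-p\sqrt\varphi/f_0\|_*\le e^{-C_2\lambda}/\sqrt n$. By (15), this degree is $o(J)$. The same series gives $\|g_2\|_*\le e^{C\lambda}/\sqrt n$.

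*Step 4: the contribution of $I$.* Steps 2 and 3 give a nonrandom linear space $\mathcal V$, of dimension $k\le J'+o(J)$, and $\tilde g\in\mathcal V$ such that

$$
\|g-\tilde g\|_*\le2e^{-C_2\lambda}/\sqrt n,\qquad\|g\|_*+\|\tilde g\|_*\le e^{C_1\lambda}/\sqrt n .
$$

The constant $C_1$ depends on neither $C_0$ nor $C_2$. Taking both large, Lemma 5 gives $\Lambda_I(g)=\nu_n(\tilde g)-n\|\tilde g\|^2/2+o(1)$.

Let $\Phi(x)\in\mathbb R^k$ list an orthonormal basis of $\mathcal V$ for $\|\cdot\|$, and let $I'=\{x\in I:|\Phi(x)|^2\le n\}$. Then $nP(X_1\in I\setminus I')\le k$. As $|\tilde g|\le e^{-\lambda}$ on $I$, deleting $I\setminus I'$ changes $\nu_n(\tilde g)$ by $o_P(1)$, uniformly in $G$.

Let $Y_i$ be the centered version of $\Phi(X_i)1_{I'}(X_i)$. Then $E|Y_1|^4\le4nk$. Completing the square and using (14),

$$
\Lambda_I(g)\le|\zeta|^2/2+o_P(1)\le J'/2+o_P(J).
$$

*Step 5: the extreme observations.* W.h.p. the set $|x|>M$ contains no data, and then it contributes at most $nP(|X_1|>M)=o(1)$. We treat $(A,M]$; the interval $[-M,-A)$ is handled in the same way.

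Atoms below $-\sqrt J$ contribute at most $CB$ to $g_2$ on $(A,M]$. For $\theta>\sqrt J$, the logarithmic derivative of $\gamma_v(x-\theta)/f_0(x)$ is $(\theta-tx)/v+O(1)$. This is positive, because $tM=o(\sqrt J)$. By (18), we therefore have $|1+g-e^u|\le n^{-1/3}$ on $(A,M]$, for some nonnegative nondecreasing $u$. Replacing $1+g$ by $e^u$ changes the contribution by $o_P(1)$, uniformly in $G$.

Change variables to $y=nP(X_1>x)$. The observations become uniform on $(0,n)$, with counting function $F(y)$, and $u$ becomes nonincreasing. Put $y_j=2^{-j}nP(X_1>A)$, and let $j_0=O(\lambda)$ be the first index with $y_{j_0}\le e^{-\lambda}$. W.h.p. $F(y_{j_0})=0$. Also $y_{j_0+1}>nP(X_1>M)$. Let

$$
S_j=\sup_{y_j\le y\le y_{j-1}}|F(y)-F(y_j)-(y-y_j)|.
$$

By $e^u-1\ge u+u^2/2$ and partial summation, the contribution is at most

$$
\sum_{j=1}^{j_0}\Big[\int_{y_j}^{y_{j-1}}u\,d(F-y)-\frac12\int_{y_{j+1}}^{y_j}u^2dy\Big]\le\sum_{j=1}^{j_0}\Big[u(y_j)S_j-\frac{y_j}4u(y_j)^2\Big]\le\sum_{j=1}^{j_0}\frac{S_j^2}{y_j}.
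$$

Doob's inequality for the martingale $\{F(y)-y\}/(1-y/n)$ gives $ES_j^2\le Cy_j$. The last sum does not depend on $G$, and is $O_P(\lambda)=o_P(J)$.

Altogether, $\ell(f)\le J'/2+o_P(J)$ uniformly in $G$. Since $\epsilon$ is arbitrary, the proposition follows. □

The next proposition shows that $L$ components can use almost all of their $2L$ parameters to fit noise.

**Proposition 2.** *Suppose that $L=L_n$ satisfies*

$$
L_n=o(\log n),\qquad\liminf_{n\to\infty}\frac{L_n\log\log n}{\log n}>\frac12 . \tag{19}
$$

*Then $\ell_L\ge\{1-o_P(1)\}L$.*

*Proof.* Fix a small $\epsilon>0$, and put $t=n^{-(1+\epsilon)/(2L)}$ and $J=\lfloor2(1-\epsilon)L\rfloor$. By (19), $t\to0$ and $Lt\ge1$ for large $n$.

Consider the $J$-dimensional space of functions $\varphi p/f_0$, where $p=\sum_{j=1}^Jb_jh_j$. They have mean zero under $f_0$. The fourth-moment inequality gives $\int_{|x|>M}p^2\varphi\le|b|^2/2$. By (3),

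$$
\|\varphi p/f_0\|_{L^2(f_0)}\ge e^{-CM}|b|,\qquad\|\varphi p/f_0\|_{L^4(f_0)}\le n^{o(1)}|b|. \tag{20}
$$

Let $\Phi$ list an orthonormal basis of this space in $L^2(f_0)$. Put $\zeta=n^{-1/2}\sum_i\Phi(X_i)$ and $g=n^{-1/2}\zeta^\top\Phi$. By (14) and (20),

$$
\sum_ig(X_i)-\frac n2\int g^2f_0=\frac{|\zeta|^2}2=\{1+o_P(1)\}\frac J2, \tag{21}
$$

and the coefficient vector $b$ of $g$ satisfies $|b|\le e^{CM}/\sqrt n$ w.h.p.

We now approximate $f_0(1+g)$ from $\mathcal H_L$. Put $p_t=\sum_jb_jt^{-j/2}h_j$. The signed measure

$$
\tilde\Gamma=G_0*\gamma_t+p_t(\theta/\sqrt t)\,\gamma_t(d\theta)
$$

satisfies $\tilde\Gamma*\gamma_{1-t}=f_0(1+g)$. Replace each normal distribution in this formula by its $2L$-point Gauss rule. This preserves the moments up to order $2L-1$. At the zeros of $h_{2L}$,

$$
|p_t|\le Je^{2L}|b|\,t^{-J/2}\le n^{-\epsilon^2/2+o(1)}<\pi_{1,0}.
$$

Since $\mu_{1,0}=0$, the resulting measure is a probability distribution. It is supported on $|\theta|\le C\sqrt{Lt}$. Let $G$ be its $L$-point Gauss rule.

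The measures $G$ and $\tilde\Gamma$ have the same moments below order $2L$. For $j\ge2L$, their absolute moments are at most $(Cjt)^{j/2}\le(Ct)^{j/2}\sqrt{j!}$. For $\tilde\Gamma$, this uses the Cauchy–Schwarz inequality and $Ep_t(Z)^2\le1$. By (13), $f_{G,1-t}=f_0(1+g+r)$, where

$$
|f_0r|+|(f_0r)'|\le n^{-(1+\epsilon)/2+o(1)}\sqrt\varphi\quad\text{on }\mathbb R. \tag{22}
$$

Take $\lambda=\sqrt{\log n}$. By (13), $\|g\|_*\le e^{C\lambda}/\sqrt n$, so Lemma 5 and (22) give

$$
\Lambda_I(g+r)=\nu_n(g)-n\|g\|^2/2+o_P(1).
$$

It remains to see that the complement of $I$ is negligible, both here and in (21). W.h.p. it contains $n^{o(1)}$ observations, all with $|X_i|\le\sqrt{2\log n}+C$. At these points, $|h_j|\le(C\log n)^{j/2}/\sqrt{j!}=n^{o(1)}$ for $j\le J$, so $|g|+|r|\le n^{-c}$. Hölder's inequality and (20) give $n\int_{I^c}(|g|+g^2)f_0=o_P(1)$, and (22) gives $n\int_{I^c}|r|f_0=o_P(1)$.

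Hence $\ell(f_{G,1-t})=\{1+o_P(1)\}J/2$. As $\epsilon$ is arbitrary, the proposition follows. □

**Theorem 2.** *If $L_n$ satisfies (19), then*

$$
1-\widehat v_{L_n}=n^{-\{1+o_P(1)\}/(2L_n)},\qquad\ell_{L_n}=\{1+o_P(1)\}L_n .
$$

*Moreover, for each $\epsilon>0$, w.h.p. $1-\widehat v_L>n^{-(1+\epsilon)/(2L_n)}$ for all $L_n\le L\le n-1$.*

*Proof.* We may take $\epsilon$ small, so that $t=n^{-(1+\epsilon)/(2L_n)}\ge1/\log n$. By Proposition 1, every mixture with $v\ge1-t$ has $\ell\le\{1+o_P(1)\}L_n/(1+\epsilon)$. By Proposition 2, $\ell_L\ge\{1-o_P(1)\}L_n$ for all $L\ge L_n$. This proves the last statement.

Lemmas 2–4 with $D=L_n$ give $1-\widehat v_{L_n}\le n^{-(1-\epsilon)/(2L_n)}$ w.h.p. Proposition 1, applied with this value of $t$, then gives the upper bound on $\ell_{L_n}$. □

## 5. The breakdown of the data augmentation estimator

When the fitted variance is $1-t$, the fitted mixing distribution imitates $G_0*\gamma_t$. The latter gives mass at least $e^{-C/t}$ to each fixed interval. Once $1/t$ is much smaller than $\omega$, this mass exceeds that of the new cluster. By Theorem 2, this occurs just beyond $L_n^+$.

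**Theorem 3.** *Assume (A1), (A2), and either (V1) or (V2). Fix $\epsilon>0$.*

*(i) For every $K\ge1$,*
$$\max\{\tau_L:(1+\epsilon)L_n^+\le L\le\sqrt n\}=o_P(1).$$

*(ii) If $K=1$ and $(1+\epsilon)L_n^+\le K_M\le\sqrt n$, then $\widehat K\to\infty$ in probability.*

*Proof.* The sequence $L_n=\lceil(1+\epsilon)L_n^+\rceil$ satisfies (19). Put $\alpha=(1+\epsilon/2)/(1+\epsilon)<1$. By Theorem 2 and Lemma 2, w.h.p., for all $L_n\le L\le\sqrt n$,

$$
\omega^{-\alpha}\le t:=1-\widehat v_L<1,\qquad H(\widehat f_L,f_0)\le n^{-1/5}. \tag{23}
$$

Fix $B>0$ and $\xi\in(0,1)$. We show that (23) implies

$$
\inf_{|y|\le B}\widehat G_L\{(y-\xi,y+\xi)\}\ge e^{-C/t}. \tag{24}
$$

Let $\kappa$ be a large constant, $d=\lceil\kappa/t\rceil$, $U=8\sqrt\kappa$ and $u=\theta-y$. With $T_d$ the Chebyshev polynomial of degree $d$, put

$$
q(\theta)=(\xi^2-u^2)\,T_d\Big(1+\frac{2(\xi^2-u^2)}{U^2}\Big)^2 .
$$

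For $|u|\le U$ we have $q\ge-U^2$. For $|u|>U$, the bound $|T_d(x)|\le\max(1,2|x|)^d$ gives $q\ge-(U^2/4)(2|u|/U)^{4d+2}$. Under $\Gamma=G_0*\gamma_t$, the $L^{4d+2}$ norm of $u$ is at most

$$
B+\max_k|\mu_{k,0}|+\sqrt{12\kappa}\le U/2
$$

when $\kappa$ is large. So the negative part of $q$ has $\Gamma$-integral at most $5U^2/4=80\kappa$.

For $|u|\le\xi/2$, the argument of $T_d$ is at least $\cosh(\xi/U)$. Hence $q\ge(3\xi^2/16)\exp\{\xi\sqrt\kappa/(4t)\}$ on this interval, whose $\Gamma$-measure is at least $c\xi\exp\{-(B+1)^2/(2t)\}$. We can therefore choose $\kappa$, independently of $t\le1$ and $|y|\le B$, so that $\int q\,d\Gamma\ge1$.

The absolute values of the coefficients of $q$ sum to at most $C^d$, and $d\le C(\log n)^\alpha$. Thus $N(q)\le e^{Cd\log d}=n^{o(1)}$. Lemma 3(i) and (23) give $\int q\,d\widehat G_L\ge1/2$. Since $q\le C^d1\{|u|<\xi\}$, this proves (24).

Now $e^{-C/t}\ge e^{-C\omega^\alpha}>2\rho$ for large $n$. Every interval in (24) therefore contains an atom of $\widehat G_L$ whose weight exceeds $2\rho/L\ge\pi_{A,L}$. By Lemma 1, we may take $y=\widehat\mu^*_{L,A}$ when $B$ is large. Hence $\tau_L<\xi$, which proves (i).

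For (ii), fix $L_0\ge2$. By Theorem 1, $\tau_L\to\tau_0$ for $2\le L\le L_0$. Together with Lemma 1, this gives $\tau_0/2\le\max_{l\le K_M}\tau_l\le C$ w.h.p. So $\eta(2),\ldots,\eta(L_0)$ are bounded away from zero. Also $\ell_1=O_P(1)$ and $\ell_{K_M}\to\infty$, so $\eta(1)\ge1$ w.h.p. By (i), $\eta(K_M)=o_P(1)$. Hence $\widehat K>L_0$ w.h.p. □

The proof of (i) uses nothing about the augmented fit except that $\widehat\mu^*_{L,A}$ is bounded. No other perturbation with this property can restore the instability measured by $\tau_L$.

Part (i) also affects the variant mentioned in [12, Section 4], which selects the largest $L$ with $\tau_L$ below a fixed positive threshold. For $(1+\epsilon)L_n^+\le K_M\le\sqrt n$, that rule returns $K_M$ w.h.p., for every $K$.

Part (ii) agrees qualitatively with the two exceptional models in [12, Table 4]. Those experiments are multivariate and use small samples, so the theorem does not cover them.

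## 6. Augmentation by one remote observation

The atoms of the original fit never leave the range of the data. A point far outside that range therefore cannot be hidden by them. Let $\bar X_n$ and $s_n$ be the sample mean and standard deviation. For every $L\le n-1$, augment the data by the single point

$$
x_n=\bar X_n+n^{1/3}s_n,
$$

and use (2) with $\widehat\mu_A=x_n$ and $\pi_{A,L}=1/n$.

**Theorem 4.** *With this augmentation, $P(\widehat K=K)\to1$ for every $K\ge1$ and every sequence $K_M$ with $K<K_M\le n-1$.*

*Proof.* W.h.p., $cn^{1/3}\le x_n\le Cn^{1/3}$. The augmented data thus have a bounded mean square. As in Lemma 1, every augmented fit satisfies (4) and has its atoms in $[-M,x_n]$.

We claim that, for all $K<L\le n-1$, the fit $f=\widehat f^*_L$ has an atom within $n^{0.3}$ of $x_n$. Suppose not, and let $v$ be its variance. Then $f(x_n)\le\gamma_v(n^{0.3})$.

If $L\le\sqrt n$, comparison with $(1-1/n)f_0+n^{-1}\varphi(\cdot-x_n)$ gives $\ell(f)+\log f(x_n)\ge-2\log n$. By Lemma 2(i) and (4), the left side is at most $C\sqrt n\log n-cn^{0.6}$. This is a contradiction.

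If $L>\sqrt n$, we first free one component. If $f$ has fewer than $L$ atoms, put $f_1=f$. Otherwise, use (4) to choose an atom $\mu'$ with $|\mu'|\le C$. Let $\mu_l$ be the lightest of the other atoms, so that $\pi_l\le1/(L-1)$. Form $f_1$ by moving $\mu_l$ to $\mu'$. By concavity of the logarithm and (5),

$$
\ell(f_1)-\ell(f)\ge\sum_{i\le n}w_{il}\log\frac{\gamma_v(X_i-\mu')}{\gamma_v(X_i-\mu_l)}\ge-\frac{C(n+1)\pi_lM^2}v\ge-\frac{C\sqrt n\log n}v .
$$

In both cases, $(1-1/n)f_1+n^{-1}\gamma_v(\cdot-x_n)$ belongs to $\mathcal H_L$. Its augmented log-likelihood exceeds that of $f$ by at least

$$
\frac{n^{0.6}/2-C\sqrt n\log n}v-\log n-2 .
$$

This is positive because $v\le C$, again a contradiction. The claim follows.

Each original fit has an atom of weight at least $1/L>1/n$, and all its atoms lie in $[-M,M]$. Hence $\tau_L\le x_n+M$ for all $L$, and $\tau_L\ge x_n-n^{0.3}-M$ for $L>K$. It follows that $\min_{L>K}\eta(L)\ge c_\eta-o_P(1)$.

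At $L=K$, comparison with $f_0$ gives

$$
\ell(\widehat f_K^*)\ge\log f_0(x_n)-\log\widehat f_K^*(x_n)\ge-Cn^{2/3}.
$$

Lemma 2(i) and (ID) then give $\tau_K=o_P(1)$. The first term of $\eta(K)$ is thus $o_P(n^{-1/3})$, and $\eta(K)\le1+o_P(1)$.

Finally, let $L<K$. W.h.p., $\ell_K-\ell_L\ge cn$, while (4) gives $\ell_{K_M}-\ell_1\le Cn\log n$. Therefore $\eta(L)-\eta(K)\ge c/\log n-o_P(n^{-1/3})$, which is positive w.h.p. □

The range of $K_M$ in Theorem 4 cannot be extended upwards, since the MLE does not exist for $L\ge n$. The theorem also shows that a perturbation of relative size larger than $n^{-1/2}$, which [12, Section 3] suggested might be necessary, can be avoided once its location is allowed to grow.

## 7. Summary

For univariate normal mixtures with an unknown common variance, the instability created by a small cluster at a bounded location lasts only over a short range of working orders. Under (A1), (A2) and (V1), it persists up to $(1-\epsilon)L_n^-$ and is absent from $(1+\epsilon)L_n^+$ to $\sqrt n$. When the data have one cluster, DAE passes from consistency to divergence between these bounds. One remote observation removes the restriction.

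Several questions remain open.

1. For $\rho=n^{r-1}$, we have located the constant in the threshold only between $r-1/2$ and $1/2$.
2. Under (V2), we have proved the breakdown, but consistency only for fixed $K_M$.
3. For $K\ge2$, both $\eta(K)$ and $\eta(K_M)$ vanish in the range of Theorem 3, and we have not determined which is smaller.
4. All results are asymptotic and concern global maximizers in one dimension. The threshold for multivariate data, and the behavior of the local maximizers returned by the EM algorithm, may be different.
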